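\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Orthogonalized Gradients Determine a Matrix-Wise Loss\\ up to Its Outer Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Muon optimizer replaces a matrix gradient by its polar factor. This step erases an increasing scalar outer function, such as the exponential used in robust federated compositional learning. It appears to erase all the singular values as well. We prove that for almost every smooth loss, the outer function is the only thing lost: any function with the same orthogonalized gradients on an open set is locally an increasing function of that loss. This holds for every matrix shape except $2\times2$, where it fails. For $m\times n$ models with $m\ge n\ge2$, other than $2\times2$ and $3\times3$, we prove three sharper results. First, the normalized gradient can generically be computed from the polar factor and $n+1$ of its directional derivatives, and $n$ derivatives never suffice. Second, a strongly convex quadratic is an exception exactly when its curvature is constant on a connected component of the set of Muon directions. Third, for analytic strongly convex clients in general position, the average of the orthogonalized gradients determines every client's loss up to its own outer function.
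\end{abstract}

\section{Introduction}

Muon~\citep{jordan} trains a matrix parameter by moving along the polar factor $UV^\top$ of a gradient or momentum matrix $U\Sigma V^\top$. In federated learning~\citep{mcmahan}, each client can take such steps on its own loss before the server averages the models~\citep{takezawa}. Recently, \citet{yan} extended this scheme to compositional objectives $\frac1K\sum_k f^k(g^k(W))$. Their algorithms FedCoMuon and FedCoMuon-VR reach an $\epsilon$-stationary point with $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$ samples per client.

In both of their applications, the client objective has the form $\exp(g^k(W)/\lambda)$ with a scalar loss $g^k$. The outer function then multiplies $\nabla g^k$ by a positive number, and the polar factor ignores positive multiples. So the orthogonalized gradient of a client carries no trace of the function that makes the problem compositional.

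One would expect this to be a small part of what orthogonalization removes. The operation is usually described as discarding the singular values~\citep[e.g.,][]{shen}. Of the $n^2$ degrees of freedom of a square gradient, it keeps only $n(n-1)/2$. Its entrywise analogue, the sign of the gradient, is locally constant wherever no partial derivative vanishes, so it does not register small perturbations of the loss there. We therefore ask:
\textit{If two losses have the same orthogonalized gradients, must one be the composition of the other with an outer function?}

We show that the answer is almost always yes. The discarded factor of the gradient is encoded in the way the polar factor changes between nearby points, because the Hessian is symmetric. Our contributions are the following.

\begin{itemize}
\item We give an algorithm that recovers the normalized gradient, including all ratios of singular values, from $n+2$ nearby orthogonalized gradients. It approximates $n+1$ directional derivatives, and this number is optimal (Theorem~\ref{thm:recover}).

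\item We prove that almost every smooth loss is determined by its orthogonalized gradients up to an outer function, for every shape except $2\times2$ (Theorem~\ref{thm:generic}).

\item We classify the strongly convex quadratics for which this fails (Theorem~\ref{thm:quadratic}). They include linear regression with at least as many outputs as features. For a non-convex analytic loss, it is enough to check the Hessian at one local minimizer (Theorem~\ref{thm:analytic}).

\item We prove that averaging over analytic strongly convex clients in general position loses nothing more than the clients' labels (Theorem~\ref{thm:federated}). An average of ordinary gradients, in contrast, determines only the average loss.
\end{itemize}

\section{Related Work}

\subsection{Federated Compositional Optimization}
Stochastic compositional methods track the inner function in order to evaluate the outer gradient~\citep{wang}. \citet{huang} wrote distributionally robust federated learning in compositional form, and \citet{gao} analyzed local steps with momentum. \citet{yan} added orthogonalization. These works bound the cost of reaching a stationary point. We ask which objectives the updates can tell apart.

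\subsection{Muon-Based Optimization}
Muon is a linear minimization oracle method for the spectral norm~\citep{pethick}. \citet{takezawa} showed that local Muon with model averaging alone can stall at a non-stationary point. \citet{suda} showed that orthogonalizing before averaging can destroy linear speedup. \citet{shulgin} use the orthogonal equivariance of the polar factor to study quadratics. The two negative results concern particular update rules, and leave open whether the missing information is still present in the orthogonalized gradients. We know of no earlier identifiability result for $n\ge2$.

\subsection{Normalized Gradients and Geometric Background}
For a single column, the polar factor is the normalized gradient. It is classical that this determines the level sets of the loss and nothing else, which is why it suits quasi-convex problems~\citep{hazan}. Also for vectors, \citet{koltchinskii} proved that the map $w\mapsto\mathbb E[(w-x)/\|w-x\|]$ determines the law of $x$. This is the closest predecessor of Theorem~\ref{thm:federated}, and corresponds to $n=1$ with isotropic quadratic clients.

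Several of our tools are standard. These are the derivative of the polar factor~\citep{kenney}, Lie brackets, semialgebraic dimension~\citep{bcr}, and genericity through finite-dimensional perturbations~\citep{hunt}. Two analogies guided the proof of Theorem~\ref{thm:quadratic}, although it does not rely on them. Our linear system is a form of the Ricci equation for the normal curvature of the Stiefel manifold~\citep{berndt}. Condition~\eqref{eq:weyl} has the form of the classical test for conformal flatness~\citep{kulkarni}.

\paragraph{Notation.}
We write $\ip AB=\tr(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Transposing if necessary, we take $m\ge n\ge2$. The space of symmetric $n\times n$ matrices is $\Sym$. The Stiefel manifold is $\St=\{Q\in\R^{m\times n}:Q^\top Q=I\}$, with tangent space $T_Q=\{X:Q^\top X+X^\top Q=0\}$. It is connected if $m>n$ and has two components if $m=n$. Hessians are self-adjoint operators on $\R^{m\times n}$. Smooth means $C^\infty$, and $x\wedge y=xy^\top-yx^\top$.

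\section{Preliminaries}

The problem of \citet{yan} is
\begin{equation}\label{eq:problem}
\min_{W\in\R^{m\times n}}\ \frac1K\sum_{k=1}^K F^k(W),\qquad F^k=f^k\circ g^k .
\end{equation}
For a compact singular value decomposition $G=U\Sigma V^\top$, let $\pol(G)=UV^\top$, with $\pol(0)=0$. The \emph{Muon field} of a smooth scalar function $g$ is
\[
Q_g(W)=\pol(\nabla g(W)).
\]
With exact oracles, the first local step of FedCoMuon is $W_1^k=W_0-\eta\,Q_{F^k}(W_0)$, whatever its momentum parameters. Without momentum, every Muon step has this form.

We call $W$ \emph{regular} for $g$ if $\nabla g(W)$ has rank $n$. Near such a point $\nabla g=Q_gP$, where $Q_g\in\St$ and $P=(\nabla g^\top\nabla g)^{1/2}\succ0$ are smooth. If $f'>0$, then $Q_{f\circ g}=Q_g$. We study the converse.

\begin{definition}[Identifiable loss]
A smooth $g:\R^{m\times n}\to\R$ is \emph{identifiable} if the following holds for every open set $\Omega$ and every smooth $h:\Omega\to\R$ with $Q_h=Q_g$ on $\Omega$. Each point of $\Omega$ at which $\nabla g\neq0$ has a neighborhood on which $h=f\circ g$, for a smooth $f$ with $f'>0$.
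\end{definition}

\begin{definition}[Exceptional Hessian]
A positive definite operator $H$ on $\R^{m\times n}$ is \emph{exceptional} if $Q\mapsto\ip{Q}{HQ}$ is constant on some connected component of $\St$.
\end{definition}

All of our theorems except Theorem~\ref{thm:generic} exclude the two smallest square shapes.

\begin{assumption}[Shape]\label{as:shape}
Either $m>n\ge2$, or $m=n\ge4$.
\end{assumption}

\section{Gradient Recovery Method}

This section shows how to reconstruct the factor $P$ from the Muon field. Let $W$ be regular, $Q=Q_g(W)$ and $H=\nabla^2g(W)$. Write $DQ_g[X]$ for the derivative of $Q_g$ at $W$ along $X$. Differentiating $\nabla g=Q_gP$ gives
\begin{equation}\label{eq:diff}
HX=DQ_g[X]\,P+Q\,DP[X].
\end{equation}
The last term is unobserved, but it is orthogonal to $T_Q$ because $DP[X]$ is symmetric. Take $X_0,\dots,X_n\in T_Q$ and set $Y_i=DQ_g[X_i]$. Since $H$ is self-adjoint, $C=P$ solves
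\begin{equation}\label{eq:system}
\ip{Y_iC}{X_j}=\ip{Y_jC}{X_i},\qquad 0\le i<j\le n .
\end{equation}
This is a linear system for $C\in\Sym$ whose coefficients come from the Muon field alone. Algorithm~\ref{alg} solves it with finite differences.

\begin{algorithm}[ht]
\caption{Gradient Recovery from Orthogonalized Gradients}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a regular point $W$, a step $s>0$, and an oracle for $Q_g$.
\STATE Query $Q=Q_g(W)$;
\FOR{$i=0,1,\dots,n$}
\STATE Draw an independent standard Gaussian element $X_i$ of $T_Q$;
\STATE $\hat Y_i=\bigl(Q_g(W+sX_i)-Q\bigr)/s$;
\ENDFOR
\STATE Let $\hat P$ minimize $\sum_{i<j}\bigl(\ip{\hat Y_iC}{X_j}-\ip{\hat Y_jC}{X_i}\bigr)^2$ over $C\in\Sym$ with $\|C\|_F=1$ and $\tr C\ge0$;
\STATE \textbf{Output:} $\hat G_s=Q\hat P$.
\end{algorithmic}
\end{algorithm}

\section{Identifiability Analysis}

We state the results here and prove them in the appendices.

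\subsection{Properties of the Recovery Algorithm}

\begin{theorem}\label{thm:recover}
Let Assumption~\ref{as:shape} hold.
\begin{enumerate}
\item[(a)] There is a Lebesgue null set of pairs $(G,H)$, with $H$ self-adjoint, such that the following holds whenever $(\nabla g(W),\nabla^2g(W))$ lies outside it. For almost all $X_0,\dots,X_n\in T_Q$, the solutions of~\eqref{eq:system} are exactly the multiples of $P$, and
\[
\Bigl\|\hat G_s-\frac{\nabla g(W)}{\|\nabla g(W)\|_F}\Bigr\|_F=O(s)\qquad\text{as }s\to0 .
\]
\item[(b)] Let $g$ be any smooth function, $W$ any regular point, and $X_1,\dots,X_n$ any $m\times n$ matrices. There is a quadratic $q$ such that, for all small $t\ne0$, the Muon fields of $g+tq$ and $g$ have the same value at $W$ and the same derivatives there along $X_1,\dots,X_n$, while the two gradients at $W$ are not parallel.
\end{enumerate}
\end{theorem}

\begin{remark}[Number of derivatives]
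The directions in (b) may depend on $g$, so choosing them adaptively does not help. Thus exactly $n+1$ directional derivatives are needed, whatever the larger dimension $m$ is. The constant in $O(s)$ depends on $g$, $W$ and the directions.
\end{remark}

\subsection{Identifiability of a Single Loss}

\begin{theorem}\label{thm:generic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(m,n)\ne(2,2)$ and let $g$ be smooth. Then $g+q$ is identifiable for Lebesgue-almost every polynomial $q$ of degree at most three.
\item[(b)] If $(m,n)=(2,2)$, no smooth function with a regular point is identifiable.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:generic} does not say whether a given loss is identifiable. The next two theorems give explicit criteria.

\begin{theorem}\label{thm:quadratic}
Let Assumption~\ref{as:shape} hold. A quadratic with Hessian $H\succ0$ is identifiable if and only if $H$ is not exceptional. If $m>n$, the exceptional Hessians are those of the form $HX=XB$. If $m=n\ge5$, they are those of the form $HX=AX+XB$. Here $A$ and $B$ are symmetric matrices.
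\end{theorem}

\begin{remark}[The additional loss]
Let $g$ be an exceptional quadratic. The proof shows that $g+t\|\nabla g\|_*$ has the same Muon field as $g$ for small $t$, near any regular point whose polar factor lies in the relevant component of $\St$.
\end{remark}

\begin{theorem}\label{thm:analytic}
Let Assumption~\ref{as:shape} hold and let $g$ be real analytic on $\R^{m\times n}$. If $g$ has a critical point at which its Hessian is positive definite and not exceptional, then $g$ is identifiable.
\end{theorem}

\begin{remark}[Scope]
The loss need not be convex. The competitor $h$ need only be smooth, and it may be defined on a small ball far from the critical point.
\end{remark}

\subsection{Identifiability after Federated Averaging}

The server of FedCoMuon uses only averages of the clients' variables. With exact oracles, the averaged first step is $\bar W_1=W_0-\eta\,\Phi(W_0)$, where $\Phi=\frac1K\sum_kQ_{F^k}$.

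\begin{assumption}[Clients in general position]\label{as:clients}
Each $F^k$ is real analytic and strongly convex on $\R^{m\times n}$. The minimizer of each $F^k$ is a regular point of every $F^j$ with $j\ne k$.
\end{assumption}

\begin{theorem}\label{thm:federated}
Let Assumption~\ref{as:shape} hold. Let $(F^k)_{k=1}^K$ and $(\tilde F^k)_{k=1}^K$ each satisfy Assumption~\ref{as:clients}, with averaged fields $\Phi$ and $\tilde\Phi$. Suppose that no $F^k$ has an exceptional Hessian at its minimizer.
\begin{enumerate}
\item[(a)] We have $\Phi=\tilde\Phi$ almost everywhere if and only if, after relabeling, $\tilde F^k=\varphi^k\circ F^k$ for strictly increasing functions $\varphi^k$. If $m>n$, it is enough that $\Phi=\tilde\Phi$ on one ball.
\item[(b)] Suppose that $\Phi=\tilde\Phi$ and $\sum_k\nabla F^k=\sum_k\nabla\tilde F^k$, and that $\nabla F^1,\dots,\nabla F^K$ are linearly independent at some point. Then, after relabeling, each $\tilde F^k-F^k$ is constant.
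\end{enumerate}
\end{theorem}

\section{Examples}

\subsection{Robust Federated Learning}
Let $F^k=\exp(g^k/\lambda)$, where the scalar losses $g^k$ satisfy Assumption~\ref{as:clients} and have non-exceptional Hessians at their minimizers. The $F^k$ inherit these properties. By Theorem~\ref{thm:federated}, the field $\Phi$ determines the sublevel sets of every $g^k$. On the other hand, $\Phi$ does not depend on $\lambda$. It is also unchanged by the shifts $g^k\mapsto g^k+c_k$, which reweight the clients in~\eqref{eq:problem} by arbitrary factors $e^{c_k/\lambda}$. The relative weights must therefore reach the server in another way. In FedCoMuon they do so through the averaged momentum.

\subsection{Linear Regression and Kronecker Curvature}
Consider $g(W)=\frac12\|WX-Y\|_F^2$ with $B=XX^\top\succ0$, for a shape that satisfies Assumption~\ref{as:shape} up to transposition. Suppose first that there are at least as many outputs as features. Then $g$ is not identifiable. Indeed, at regular points $\|\nabla g\|_*$ has gradient $Q_gB$, whose polar factor is $Q_g$. With fewer outputs than features, we transpose and apply Theorem~\ref{thm:quadratic}. Now $g$ is identifiable unless $B$ is a multiple of the identity.

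A Hessian $HX=AXB$, with $A,B\succ0$ and neither a multiple of the identity, is never exceptional. The value $\tr(Q^\top AQB)$ changes when $Q$ matches their eigenvectors in a different order. Theorem~\ref{thm:analytic} therefore covers every analytic loss with such a Hessian at one critical point.

\section{Conclusion}
For almost every matrix-wise loss, orthogonalizing the gradient field removes the scalar outer function and nothing else. We determined the number of derivatives needed to undo the orthogonalization, the exceptional quadratics, and the effect of federated averaging. The results concern exact gradients and exact polar factors, and we give no bounds under noise. For $3\times3$ matrices we proved generic identifiability but did not classify the exceptional quadratics.

{\small
\begin{thebibliography}{99}
\bibitem[Berndt et~al.(2016)]{berndt} J.~Berndt, S.~Console, and C.~Olmos. \emph{Submanifolds and Holonomy}. CRC Press, second edition, 2016.
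\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Gao et~al.(2022)]{gao} H.~Gao, J.~Li, and H.~Huang. On the convergence of local stochastic compositional gradient descent with momentum. In \emph{ICML}, 2022.
\bibitem[Hazan et~al.(2015)]{hazan} E.~Hazan, K.~Levy, and S.~Shalev-Shwartz. Beyond convexity: Stochastic quasi-convex optimization. In \emph{NeurIPS}, 2015.
\bibitem[Huang and Li(2021)]{huang} F.~Huang and J.~Li. Compositional federated learning: Applications in distributionally robust averaging and meta learning. arXiv:2106.11264, 2021.
\bibitem[Hunt et~al.(1992)]{hunt} B.~Hunt, T.~Sauer, and J.~Yorke. Prevalence: A translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem[Jordan et~al.(2024)]{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
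\bibitem[Kenney and Laub(1991)]{kenney} C.~Kenney and A.~Laub. Polar decomposition and matrix sign function condition estimates. \emph{SIAM J. Sci. Stat. Comput.}, 12, 1991.
\bibitem[Koltchinskii(1997)]{koltchinskii} V.~Koltchinskii. M-estimation, convexity and quantiles. \emph{Ann. Statist.}, 25, 1997.
\bibitem[Kulkarni(1970)]{kulkarni} R.~Kulkarni. Curvature structures and conformal transformations. \emph{J. Differential Geom.}, 4, 1970.
\bibitem[McMahan et~al.(2017)]{mcmahan} B.~McMahan et al. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.
\bibitem[Pethick et~al.(2025)]{pethick} T.~Pethick et al. Training deep learning models with norm-constrained LMOs. In \emph{ICML}, 2025.
\bibitem[Shen et~al.(2026)]{shen} T.~Shen, R.~Shi, J.~Yang, J.~Ma, J.~Teng, and Z.~Ma. Towards understanding the power and limits of the Muon optimizer: A river-valley perspective. arXiv:2606.21514, 2026.
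\bibitem[Shulgin et~al.(2026)]{shulgin} E.~Shulgin, S.~Laing, A.~Orvieto, and P.~Richt\'arik. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton-Schulz. arXiv:2610.30280, 2026.
\bibitem[Takezawa et~al.(2025)]{takezawa} Y.~Takezawa, A.~Koloskova, X.~Jiang, and S.~Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337, 2025.
\bibitem[Wang et~al.(2017)]{wang} M.~Wang, E.~Fang, and H.~Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 161, 2017.
\bibitem[Yan and Huang(2026)]{yan} W.~Yan and F.~Huang. Federated compositional Muon optimizer for matrix-wise models. arXiv:2608.12710, 2026.
\bibitem[Zhang et~al.(2026)]{suda} H.~Zhang, B.~Kong, J.~Geng, and Z.~Huang. SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980, 2026.
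\end{thebibliography}
}

\appendix

\section{Analysis of the Recovery Algorithm}

Fix $Q\in\St$ and let $\Pi$ be the orthogonal projector onto $T_Q$. We have $T_Q^\perp=\{QC:C\in\Sym\}$. Each element of $T_Q$ is $Q\Lambda+Z$, with $\Lambda$ skew and $Q^\top Z=0$. For $C\in\Sym$, define $L_C:T_Q\to T_Q$ by $L_CX=\Pi(XC)$. Explicitly,
\begin{equation}\label{eq:L}
L_C(Q\Lambda+Z)=\tfrac12Q(\Lambda C+C\Lambda)+ZC,\qquad \ip{L_CX}{Y}=\ip{XC}{Y}.
\end{equation}
Thus $L_C$ is self-adjoint, and it is positive definite when $C\succ0$. For $G=QP$ with $P\succ0$, and a self-adjoint $H$, set
\[
S=\Pi H|_{T_Q},\qquad \Theta=L_P^{-1}S,\qquad
\cN(G,H)=\{C\in\Sym: L_C\Theta\text{ is self-adjoint}\}.
\]
The space $\cN(G,H)$ contains $P$, and $\cN(tG,H)=\cN(G,H)$ for $t>0$.

We use two elementary facts. First, an analytic function on a connected manifold either vanishes identically or has a zero set of measure zero. Second, let $\mathcal X$ and $\mathcal Y$ be subspaces of a Euclidean space. A bilinear form on $\mathcal X\times\mathcal Y$ that is symmetric on $\mathcal X\cap\mathcal Y$ extends to a symmetric form on the whole space. To see this, extend a basis of $\mathcal X\cap\mathcal Y$ to bases of $\mathcal X$ and of $\mathcal Y$. Their union is linearly independent, and a matrix entry and its transpose are both prescribed only within $\mathcal X\cap\mathcal Y$.

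\begin{lemma}\label{lem:derivative}
Let $W$ be regular for $g$, with $\nabla g(W)=G=QP$ and $\nabla^2g(W)=H$. Then $DQ_g[X]=L_P^{-1}\Pi HX$ for all $X\in\R^{m\times n}$. If $Q_h=Q_g$ near $W$, then $\nabla h(W)=QC$ for some $C\in\cN(G,H)$.
\end{lemma}

\begin{proof}
Since $Q_g$ takes values in $\St$ near $W$, we have $DQ_g[X]\in T_Q$. Applying $\Pi$ to~\eqref{eq:diff} gives the formula. If $Q_h=Q_g$ near $W$, then $W$ is regular for $h$ and $\nabla h(W)=QC$ with $C\succ0$. The formula for $h$ gives $L_C\Theta=\Pi\nabla^2h(W)|_{T_Q}$, which is self-adjoint.
\end{proof}

\begin{lemma}\label{lem:example}
Let Assumption~\ref{as:shape} hold. For every $Q\in\St$ there are $X_0,\dots,X_n\in T_Q$ and a self-adjoint operator $S$ on $T_Q$ such that, with $Y_i=SX_i$, the solutions of~\eqref{eq:system} are exactly the multiples of $I$.
\end{lemma}

\begin{proof}
We give linearly independent $X_i\in T_Q$, and $Y_i\in T_Q$, for which the solution set is $\R I$. The equations for $C=I$ then say that the matrix $(\ip{Y_i}{X_j})$ is symmetric, so $S$ exists. Write $E_{ij}=e_i\wedge e_j$. For $C=\operatorname{diag}(c_1,\dots,c_n)$,
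\begin{equation}\label{eq:diag}
\ip{E_{ij}C}{E_{ij}}=c_i+c_j,\qquad \ip{E_{ij}C}{E_{kl}}=0\quad\text{if }\{i,j\}\ne\{k,l\}.
\end{equation}

\emph{Case $m>n$.} Take a unit vector $a$ with $Q^\top a=0$. For $1\le i\le n$, set
\[
X_0=QE_{12},\qquad X_i=ae_i^\top,\qquad Y_0=2\sum_{j=1}^nX_j,\qquad Y_i=iX_i+X_0 .
\]
Equation $(i,j)$ with $1\le i<j$ reads $(i-j)C_{ij}=0$, so $C$ is diagonal. Equation $(0,i)$ then reads $2c_i=c_1+c_2$. The solutions are the multiples of $I$.

\emph{Case $m=n\ge4$.} Left multiplication by $Q$ preserves the equations, so take $Q=I$. Let $A$ be a skew matrix supported on the first $n-1$ coordinates, and let $t\in\R$. For $1\le i<n$, set
\begin{align*}
X_0&=E_{12}, & X_i&=E_{in}, & X_n&=E_{13},\\
Y_0&=t\textstyle\sum_{j=1}^{n-1}X_j+A_{12}X_n, & Y_i&=iX_i+tX_0, & Y_n&=A .
\end{align*}
By~\eqref{eq:diag}, $C=I$ solves all the equations. Also by~\eqref{eq:diag}, the $\binom n2$ equations with $1\le i<j\le n$ involve only the $\binom n2$ off-diagonal entries of $C$. Let $p=(C_{1n},\dots,C_{n-1,n})^\top$ and $\Delta=\operatorname{diag}(1,\dots,n-1)$, and view $E_{13}$ and $A$ as matrices of size $n-1$. At $t=0$ these equations are
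\[
(i-j)C_{ij}=0\quad(1\le i<j<n),\qquad (\Delta E_{13}-A)\,p=0 .
\]

We choose $A=\kappa A_0$ so that $\Delta E_{13}-A$ is invertible. If $n-1$ is even, take an invertible skew $A_0$ and a large $\kappa$. If $n-1$ is odd, take a skew $A_0$ whose kernel is spanned by $z=e_1+e_3$. The coefficient of $\kappa^{n-2}$ in the determinant is then a nonzero multiple of $z^\top\Delta E_{13}z=-2$, so a large $\kappa$ works again.

The off-diagonal system is now nonsingular at $t=0$, and hence for small $t\ne0$. For such $t$, every solution $C$ is diagonal. Equation $(0,i)$ gives $c_i+c_n=c_1+c_2$ for $1\le i<n$. Taking $i=1,2$ gives $c_1=c_2=c_n$, and then all the $c_i$ are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recover}]
(a) Write $X_i=\Pi Z_i$ with $Z_i\in\R^{m\times n}$. By Lemma~\ref{lem:derivative}, $Y_i=\Theta X_i$. The coefficients of~\eqref{eq:system} are therefore analytic in $(G,H,Z_0,\dots,Z_n)$ when $G$ has full rank. Since $P$ is a solution, the solution set is $\R P$ exactly when some minor of order $\binom{n+1}2-1$ is nonzero. Lemma~\ref{lem:example}, with $G=Q$ and $H=S\Pi$, gives such a point in each connected component of the domain. So the solution set is $\R P$ almost everywhere, and Fubini's theorem gives the first claim.

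Let $\mathcal M$ send $C$ to the vector of residuals of~\eqref{eq:system}, and let $\mathcal M_s$ be the same map with $\hat Y_i$ in place of $Y_i$. Then $\mathcal M_s=\mathcal M+O(s)$. With $\bar P=P/\|P\|_F$,
\[
\|\mathcal M\hat P\|\le\|\mathcal M_s\hat P\|+O(s)\le\|\mathcal M_s\bar P\|+O(s)=O(s).
\]
Since $\ker\mathcal M=\R P$, the unit matrix $\hat P$ is within $O(s)$ of $\bar P$ or of $-\bar P$. The trace constraint excludes $-\bar P$ for small $s$. Finally, $Q\bar P=G/\|G\|_F$.

(b) Let $\mathcal X$ be the span of the $X_i$. For $C\in\Sym$, define $b_C(X,Y)=\ip{DQ_g[X]\,C}{Y}$ on $\mathcal X\times T_Q$. Symmetry of $b_C$ on $\mathcal X\cap T_Q$ imposes at most $\binom n2$ linear conditions on $C$. The solutions form a space of dimension at least $n\ge2$, so there is a solution $C\notin\R P$.

Extend $b_C$ to a symmetric form with operator $H'$. Let $q$ be a quadratic with gradient $QC$ at $W$ and Hessian $H'$. The gradient of $g+tq$ at $W$ is $Q(P+tC)$. For small $t\neq0$, it has polar factor $Q$ and is not parallel to $QP$. For $X\in\mathcal X$,
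\[
\Pi(H+tH')X=L_{P+tC}\,DQ_g[X].
\]
Lemma~\ref{lem:derivative} now gives $DQ_{g+tq}[X]=DQ_g[X]$.
\end{proof}

\section{Identifiability of Generic Losses}

\begin{lemma}\label{lem:criteria}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $Q_h=Q_g$ on $\Omega$ and that $\nabla h$ and $\nabla g$ are linearly dependent on a dense subset of $\Omega$. Then $h=f\circ g$ with $f'>0$ near each point of $\Omega$ at which $\nabla g\ne0$.
\item[(b)] Let $W$ be regular for $g$. Suppose that a smooth $\psi$ satisfies $\nabla\psi\perp T_{Q_g}$ near $W$. Then $Q_{g+t\psi}=Q_g$ near $W$ for all small $t$. If moreover $\nabla\psi(W)\notin\R\nabla g(W)$, then $g$ is not identifiable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity, $\nabla h=c\,\nabla g$ wherever $\nabla g\ne0$, and $Q_h=Q_g$ forces $c>0$. Take local coordinates whose first coordinate is $g$. In them, $h$ depends only on the first coordinate, with derivative $c$.

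(b) We have $\nabla\psi=Q_gB$ with $B$ symmetric and continuous. So $\nabla(g+t\psi)=Q_g(P+tB)$, and $P+tB\succ0$ near $W$ for small $t$. If $t\ne0$ and $\nabla\psi(W)\notin\R\nabla g(W)$, this gradient is not parallel to $\nabla g$ at $W$. Hence $g+t\psi$ is not of the form $f\circ g$ near $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(a) We claim that for almost every third-order Taylor polynomial of $g$ at a point $W$, the equality $Q_h=Q_g$ near $W$ forces $\nabla h(W)$ to be parallel to $\nabla g(W)$.

The claim implies the result. At each fixed $W$, the map from $q$ to the third-order Taylor polynomial of $g+q$ is an affine bijection. So for almost every $q$, the claim applies to $g+q$ at all points of a fixed countable dense set. Lemma~\ref{lem:criteria}(a) then shows that $g+q$ is identifiable.

Suppose that Assumption~\ref{as:shape} holds. Every element of $\cN(G,H)$ solves~\eqref{eq:system}. By Theorem~\ref{thm:recover}(a), $\cN(G,H)=\R P$ for almost all $(G,H)$, and the claim follows from Lemma~\ref{lem:derivative}.

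It remains to treat $m=n=3$. Let $\Lambda_ix=e_i\times x$, so that $\Lambda_i\Lambda_j=e_je_i^\top-\delta_{ij}I$. Near a regular point, consider the vector fields $\xi_i=Q_g\Lambda_i\in T_{Q_g}$. If $Q_h=Q_g$, these fields annihilate both $g$ and $h$, and so do their Lie brackets. It is therefore enough that the brackets $[\xi_i,[\xi_j,\xi_k]]$ span a space of dimension eight at $W$. They depend analytically on the third-order Taylor polynomial, so we need only one example for each sign of $\det\nabla g$.

Let $a_i(W)=\frac12\ip{\Lambda_i}{W}$ and $g=\tr W+2a_1a_2a_3$. Then $\nabla g=I+A$, where $A=a_2a_3\Lambda_1+a_1a_3\Lambda_2+a_1a_2\Lambda_3$ is skew. Hence $Q_g=I+A+O(\|W\|_F^4)$. Writing $\partial_i$ for the derivative along $\Lambda_i$, we obtain
\[
[\xi_i,[\xi_j,\xi_k]](0)=(\partial_i\partial_jA)\Lambda_k-(\partial_i\partial_kA)\Lambda_j .
\]
For distinct $i,j,k$ this gives
\[
[\xi_i,[\xi_i,\xi_j]](0)=-e_ie_k^\top,\qquad
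[\xi_i,[\xi_j,\xi_k]](0)=e_ke_k^\top-e_je_j^\top .
\]
These span the eight-dimensional space of traceless matrices. The function $g(-W)$ is an example with the other sign of the determinant.

(b) Near a regular point $W$, the space $T_{Q_g}$ is spanned by the nonvanishing field $Q_g(e_1\wedge e_2)$. By the flow-box theorem, this field has three local first integrals with independent gradients. One of these gradients lies outside $\R\nabla g(W)$ at $W$, so Lemma~\ref{lem:criteria}(b) applies.
\end{proof}

\section{Identifiability of Quadratic and Analytic Losses}

Throughout this appendix, Assumption~\ref{as:shape} holds. In Lemmas~\ref{lem:subspace}--\ref{lem:equiv} we fix $H\succ0$, so that $S\succ0$ and $\Theta$ is invertible. For a subspace $V\subset\R^n$, let
\[
T(V)=\{X\in T_Q: Xw=0\text{ for all }w\perp V\}.
\]
Call $r$ \emph{admissible} if $1\le r\le n-1$ in the case $m>n$, and if $2\le r\le n-2$ in the case $m=n$.

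The argument has three steps. A second element of $\cN$ produces a $\Theta$-invariant space $T(V)$. A dimension count shows that these $V$ fill an open set as $P$ varies. This forces an identity for $H$ in which $P$ no longer appears.

\begin{lemma}\label{lem:subspace}
If $\dim\cN(QP,H)\ge2$, there is a subspace $V$ of admissible dimension such that
\begin{equation}\label{eq:inv}
S\,T(V)=L_P\,T(V).
\end{equation}
\end{lemma}

\begin{proof}
Condition~\eqref{eq:inv} says that $T(V)$ is $\Theta$-invariant. Take $C\in\cN(QP,H)\setminus\R P$ and let $R=L_P^{-1}L_C$. The identity $L_CL_P^{-1}S=SL_P^{-1}L_C$ gives $R\Theta=\Theta R$. Both $R$ and $\Theta$ are self-adjoint for the inner product $\ip{L_P\,\cdot}{\cdot}$.

The map $C\mapsto L_C$ is injective. For $m>n$ this follows from the term $ZC$ in~\eqref{eq:L}. For $m=n\geq 4$, let $C$ have eigenvalues $c_i$ and orthonormal eigenvectors $v_i$. Then $L_C$ has eigenvalues $(c_i+c_j)/2$ with eigenvectors $Q(v_i\wedge v_j)$, $i<j$. These eigenvalues all vanish only if $C=0$.

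So $R$ is not scalar. Let $\mu_-<\mu_+$ be its extreme eigenvalues, and set $C_-=C-\mu_-P$ and $C_+=\mu_+P-C$. Then $C_\pm\ne0$ and $C_++C_-\succ0$. Each $L_{C_\pm}$ is positive semidefinite. Its kernel is an eigenspace of $R$, so it is nonzero and $\Theta$-invariant. Moreover, if $C_\pm\succeq0$, then~\eqref{eq:L} gives $\ker L_{C_\pm}=T(\ker C_\pm)$.

If $m>n$, then $L_{C_-}\succeq0$ implies $C_-\succeq0$ by~\eqref{eq:L}. We take $V=\ker C_-$, which is nonzero and proper.

Let $m=n$, and suppose first that both $C_\pm\succeq0$. Their kernels have dimension at least two, because $T(\ker C_\pm)\ne0$. The kernels intersect trivially, so $V=\ker C_-$ has admissible dimension.

Otherwise one of $C_\pm$ has an eigenvalue $c_1<0$, with eigenvector $v_1$. All its other eigenvalues are at least $-c_1>0$. Every element of the corresponding kernel $\ker L_{C_\pm}$ therefore has the form $Q(v_1\wedge x)$. This kernel contains an eigenvector $Q(v_1\wedge x)$ of $\Theta$. We take $V=\operatorname{span}(v_1,x)$, for which $T(V)$ is the line through that eigenvector.
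\end{proof}

\begin{lemma}\label{lem:count}
Fix $Q$, and suppose that $\dim\cN(QP,H)\ge2$ for all $P\succ0$. For some admissible $r$, there is a nonempty open set of $r$-dimensional subspaces $V$, each of which satisfies~\eqref{eq:inv} for some $P\succ0$.
\end{lemma}

\begin{proof}
We use standard facts on semialgebraic sets~\citep[Sections~2.8 and~9.3]{bcr}. A semialgebraic map does not increase dimension, and an injective one preserves it. The dimension of its domain is at most that of its image plus the largest dimension of a fiber. A semialgebraic subset of full dimension in a semialgebraic manifold has nonempty interior.

Let $\mathcal I_r$ be the semialgebraic set of pairs $(V,P)$ with $\dim V=r$ and $P\succ0$ that satisfy~\eqref{eq:inv}. By Lemma~\ref{lem:subspace}, $\dim\mathcal I_r\ge\binom{n+1}2$ for some admissible $r$.

We bound the dimension of the fiber over a fixed $V$. Suppose that $P$ and $P'$ lie in this fiber and have the same $V\times V$ block. Let $D=P-P'$, so that $DV\subset V^\perp$. Take $X\in T(V)$. By~\eqref{eq:inv}, $L_DX=SX'$ for some $X'\in T(V)$. Then $\ip{SX'}{X'}=\ip{XD}{X'}=0$, so $X'=0$. Thus $L_D$ vanishes on $T(V)$.

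This implies $DV=0$. If $m>n$, apply $L_D$ to $av^\top$, where $a\ne0$, $Q^\top a=0$ and $v\in V$. If $m=n$, then $\Lambda D+D\Lambda=0$ for every skew $\Lambda$ supported on $V$. Applying this to $v\in V$ gives $D\Lambda v=0$, and the vectors $\Lambda v$ span $V$ because $r\ge2$.

So on the fiber, the off-diagonal block of $P$ is determined by the diagonal blocks. The fiber has dimension at most $\binom{n+1}2-r(n-r)$. The projection of $\mathcal I_r$ to the Grassmannian therefore has the full dimension $r(n-r)$.
\end{proof}

\begin{lemma}\label{lem:equiv}
Let $\mathcal S$ be a connected component of $\St$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\dim\cN(QP,H)\ge2$ for all $Q\in\mathcal S$ and $P\succ0$.
\item[(ii)] In the case $m>n$, $HX=XB$ for some $B\in\Sym$. In the case $m=n$,
\begin{equation}\label{eq:weyl}
\ip{H(Q(x\wedge y))}{Q(z\wedge w)}=0\quad\text{for all }Q\in\mathcal S\text{ and all orthonormal }x,y,z,w.
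\end{equation}
\item[(iii)] $\ip Q{HQ}$ is constant on $\mathcal S$.
\end{enumerate}
When these hold, no quadratic with Hessian $H$ is identifiable.
\end{lemma}

\begin{proof}
\emph{(i)$\Rightarrow$(ii) for $m>n$.} Fix $Q$ and a unit vector $a$ with $Q^\top a=0$. Define a matrix $M$ by $My=(S^{-1}(ay^\top))^\top a$. It is invertible, because $y^\top My=\ip{S^{-1}(ay^\top)}{ay^\top}>0$ for $y\ne0$. Let
\[
\Gamma(v)=S^{-1}\bigl(a(M^{-1}v)^\top\bigr).
\]
Neither $M$ nor $\Gamma$ depends on $P$.

Suppose that $(V,P)$ satisfies~\eqref{eq:inv}, and let $v\in V$. Since $L_P(av^\top)=a(Pv)^\top$, we have $S^{-1}(a(Pv)^\top)\in T(V)$. Hence $MPv\in V$. It follows that $M^{-1}V=PV$, and so
\[
\Gamma(V)\subset T(V).
\]
This is a polynomial condition on the orthogonal projector onto $V$. By Lemma~\ref{lem:count} it holds on an open subset of a Grassmannian, and therefore for every $V$ of that dimension.

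Any nonzero $v\perp w$ satisfy $v\in V$ and $w\perp V$ for some such $V$. So $\Gamma(v)w=0$ whenever $w\perp v$. The skew matrix $Q^\top\Gamma(v)$ thus has rank at most one, and must vanish. Since $a$ was arbitrary, $S^{-1}$ preserves $\{Z:Q^\top Z=0\}$, and then so does $S$. Thus
\[
\ip{H(av^\top)}{Q\Lambda}=0\quad\text{whenever }Q\in\St,\ Q^\top a=0,\ v\in\R^n,\ \Lambda\text{ is skew}.
\]

Take orthonormal $a,b,c\in\R^m$ and orthonormal $z,w\in\R^n$. For each sign there is a $Q$ with $Q^\top a=0$, $Qw=b$ and $Qz=\pm c$. Then $Q(w\wedge z)=bz^\top\mp cw^\top$. Adding the two identities gives $\ip{H(av^\top)}{bz^\top}=0$ for all $b\perp a$ and all $v,z$. So every nonzero vector is an eigenvector of the linear map $a\mapsto H(av^\top)z$. This map is therefore a scalar, which is bilinear in $(v,z)$ and can be written $v^\top Bz$. Hence $HX=XB$, and $B$ is symmetric because $H$ is self-adjoint.

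\emph{(i)$\Rightarrow$(ii) for $m=n$.} Fix $Q\in\mathcal S$. If $X\in T(V)$ and $Y\in T(V^\perp)$, then $X^\top Y=0$, so $\ip{L_PX}{Y}=0$. Thus~\eqref{eq:inv} implies $S\,T(V)\perp T(V^\perp)$. This is again a polynomial condition on the projector onto $V$. By Lemma~\ref{lem:count} it holds for every $V$ of some admissible dimension. Choosing $V$ with $x,y\in V$ and $z,w\perp V$ gives~\eqref{eq:weyl}.

\emph{(ii)$\Rightarrow$(iii).} If $m>n$, then $\ip Q{QB}=\tr B$. Let $m=n$ and fix $Q_0\in\mathcal S$. Write $X\otimes Y$ for the operator $N\mapsto XNY^\top$ on $\R^{n\times n}$. Define a linear functional on operators by $\ell(X\otimes Y)=\ip{H(Q_0X)}{Q_0Y}$. We must show that $\ell(U\otimes U)$ is constant for $U\in SO(n)$.

The span $\mathcal A$ of the operators $U\otimes U$, $U\in SO(n)$, is an algebra with identity. By differentiation it contains $\Lambda\otimes I+I\otimes\Lambda$ for every skew $\Lambda$. Let $\Lambda=x\wedge y$ and $\Lambda'=z\wedge w$, with $x,y,z,w$ orthonormal. Since $\Lambda\Lambda'=0$, the product of the two corresponding elements of $\mathcal A$ is the self-adjoint operator
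\[
D=\Lambda\otimes\Lambda'+\Lambda'\otimes\Lambda .
\]
By~\eqref{eq:weyl}, $\ell((U\otimes U)D)=0$. So $\ell$ vanishes on the left ideal $\mathcal J\subset\mathcal A$ generated by all such $D$.

We have $D(I)=0$ and $x^\top D(N)z=y^\top Nw$. The common kernel of the operators $D$ is therefore $\R I$. Choose finitely many $D_i$ with this common kernel. Then $\sum_iD_i^2\in\mathcal J$ is self-adjoint with kernel $\R I$. The orthogonal projector $\Pi_0$ onto the traceless matrices is a polynomial in this operator without constant term, so $\Pi_0\in\mathcal J$. Since $U\otimes U$ fixes $I$,
\[
\ell(U\otimes U)=\ell\bigl((U\otimes U)(\mathrm{Id}-\Pi_0)\bigr)=\ell(\mathrm{Id}-\Pi_0).
\]

\emph{(iii)$\Rightarrow$(i), and the last claim.} Differentiating along $\mathcal S$ gives $HQ\perp T_Q$. So $HQ=QB_Q$ for a symmetric $B_Q$, and $B_Q\ne0$ because $H\succ0$. Let $g$ be a quadratic with Hessian $H$ and let $\psi=\|\nabla g\|_*$. At regular points $\nabla\psi=HQ_g$.

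Given $Q\in\mathcal S$ and $P\succ0$ with $P\notin\R B_Q$, choose $W$ with $\nabla g(W)=QP$. By Lemma~\ref{lem:criteria}(b), $g$ is not identifiable, and $Q_{g+t\psi}=Q_g$ near $W$ for small $t$. Lemma~\ref{lem:derivative} gives $B_Q\in\cN(QP,H)$. So $\dim\cN(QP,H)\ge2$ for a dense set of $P$. This is a closed condition, so it holds for all $P\succ0$.
\end{proof}

The set of regular points of an analytic loss can be disconnected. The next lemma lets us pass between its components.

\begin{lemma}\label{lem:poly}
Let $H_*\succ0$ be non-exceptional. There is a polynomial $\rho(G,H)$, homogeneous in $G$, such that $\rho(\cdot,H_*)\not\equiv0$, and such that $\rho(G,H)\neq0$ implies that $G$ has full rank and $\dim\cN(G,H)=1$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be a connected component of the full-rank matrices, and let $\mathbb K$ be the field of rational functions of $G$. The entries of $P=(G^\top G)^{1/2}$ are analytic and semialgebraic on $\mathcal G$, and hence algebraic over $\mathbb K$. The same holds for $Q=GP^{-1}$, for $\Pi$, and for $L_P^{-1}\Pi$.

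The space $\cN(G,H)$ is the kernel of the map $C\mapsto L_C\Theta\Pi-(L_C\Theta\Pi)^*$. Let $p$ be the sum of the squares of its minors of order $\binom{n+1}2-1$. Then $p(G,H)=0$ exactly when $\dim\cN(G,H)\ge2$. Moreover, $p$ is a polynomial in $H$ whose coefficients are analytic and algebraic functions on $\mathcal G$. By Lemma~\ref{lem:equiv}, $p(\cdot,H_*)\not\equiv0$.

The analytic functions on the connected set $\mathcal G$ form an integral domain. Inside its fraction field, the coefficients of $p$ generate a finite extension $\mathbb L$ of $\mathbb K$. Each element of $\mathbb L$ is a polynomial over $\mathbb K$ in these coefficients, and so is an analytic function divided by a polynomial in $G$.

Let $\nu\in\mathbb K[H]$ be the determinant of multiplication by $p$ on the free $\mathbb K[H]$-module $\mathbb L[H]$. By the Cayley--Hamilton theorem, $\nu=p\,p'$ for some $p'\in\mathbb L[H]$. Also $\nu(H_*)\ne0$, because multiplication by $p(\cdot,H_*)$ is invertible on the field $\mathbb L$. Multiply $\nu$ by a nonzero polynomial in $G$ that clears the denominators of both $\nu$ and $p'$. The result is a polynomial $\rho_{\mathcal G}(G,H)$ that vanishes wherever $p$ does, with $\rho_{\mathcal G}(\cdot,H_*)\not\equiv0$.

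The zero set of $p$ is invariant under $G\mapsto tG$ for $t>0$. Hence each part of $\rho_{\mathcal G}$ that is homogeneous in $G$ vanishes on it. Keep one such part that is not identically zero at $H_*$. Let $\rho$ be the product of these parts over the one or two components $\mathcal G$, times $\det(G^\top G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $W_*$ be the critical point and $H_*$ the Hessian there. Take $\rho$ from Lemma~\ref{lem:poly}, of degree $e$ in $G$. The function $\chi(W)=\rho(\nabla g(W),\nabla^2g(W))$ is analytic on $\R^{m\times n}$, and
\[
\lim_{t\to0}t^{-e}\chi(W_*+tX)=\rho(H_*X,H_*).
\]
The limit is nonzero for some $X$, so $\chi\ne0$ on a dense set. On that set $\cN=\R P$. Lemmas~\ref{lem:derivative} and~\ref{lem:criteria}(a) show that $g$ is identifiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
The equivalence follows from Theorem~\ref{thm:analytic} and Lemma~\ref{lem:equiv}. That lemma also gives the form of the exceptional Hessians for $m>n$.

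Let $m=n\ge5$. If $HX=AX+XB$, then $\ip Q{HQ}=\tr A+\tr B$. Conversely, an exceptional $H$ satisfies~\eqref{eq:weyl} on some component $\mathcal S$. We can change the sign of $Qy$, of $Qw$, or of both, and stay in $\mathcal S$ by changing the sign of $Q$ on a fifth orthogonal direction when needed. Averaging the four identities gives $\ip{H(Qxy^\top)}{Qzw^\top}=0$. As $Q$ ranges over $\mathcal S$, this gives
\[
\ip{H(ay^\top)}{bw^\top}=0\qquad\text{whenever }a\perp b\text{ and }y\perp w .
\]
For general $a,b,y,w$, the left side equals $\beta(ab^\top,yw^\top)$ for a bilinear form $\beta$. Traceless rank-one matrices span all traceless matrices, so $\beta$ vanishes when both arguments are traceless. Splitting off the traces gives matrices $A$ and $B$ with
\[
\ip{H(ay^\top)}{bw^\top}=(b^\top Aa)(y^\top w)+(a^\top b)(y^\top Bw).
\]
Thus $HX=AX+XB$. Averaging with the adjoint makes $A$ and $B$ symmetric.
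\end{proof}

\section{Identifiability after Federated Averaging}

We locate the minimizers from the singularities of $\Phi$, separate each client's field near its minimizer, and then apply Theorem~\ref{thm:analytic}.

\begin{lemma}\label{lem:limit}
For every $G\ne0$ there is a bounded measurable map $\Psi_G:\R^{m\times n}\to\R^{m\times n}$, invariant under translation by multiples of $G$, with the following property. For almost every $E$, we have $\pol(G+tE+o(t))\to\Psi_G(E)$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
For any $M$, the matrix $\pol(M)$ maximizes $\ip M\cdot$ over the unit ball of the spectral norm. Let $\mathcal F$ be the set of maximizers of $\ip G\cdot$, and let $Q_t=\pol(G+tE+o(t))$. Every limit point of $Q_t$ lies in $\mathcal F$. For $Z\in\mathcal F$,
\[
\ip{G+tE+o(t)}{Q_t-Z}\ge0\ge\ip G{Q_t-Z}.
\]
So every limit point maximizes $\ip E\cdot$ over $\mathcal F$. This maximizer is unique wherever the support function of $\mathcal F$ is differentiable, which is almost everywhere. Let $\Psi_G(E)$ be the maximizer when it is unique, and $0$ otherwise. Since $\ip G\cdot$ is constant on $\mathcal F$, the map $\Psi_G$ is invariant under translation along $G$.
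\end{proof}

\begin{lemma}\label{lem:fourier}
Let $m\ge3$. The map $\pol$ does not agree almost everywhere with a finite sum of bounded measurable maps, the $j$-th of which is invariant under translation along some $N_j\ne0$.
\end{lemma}

\begin{proof}
Suppose that it does. Let $\Sigma$ be the support of the distributional Fourier transform of $\pol$. Then $\Sigma\subset\bigcup_jN_j^\perp$. Since $\pol(UEV)=U\pol(E)V$ for orthogonal $U$ and $V$, the set $\Sigma$ is invariant under $\Xi\mapsto U\Xi V$.

Suppose that $\Sigma$ contains some $\Xi\ne0$. Then $\prod_j\ip{N_j}{U\Xi V}$ vanishes on $SO(m)\times SO(n)$, and by analyticity one factor vanishes identically. For $m\ge3$, $SO(m)$ spans $\R^{m\times m}$. Hence $\Xi VN_j^\top=0$ for all $V\in SO(n)$. This is impossible, because some $V$ aligns a nonzero row of $N_j$ with a nonzero row of $\Xi$.

So $\Sigma\subset\{0\}$, and $\pol$ agrees almost everywhere with a polynomial. A bounded polynomial is constant, and this contradicts $\pol(-E)=-\pol(E)\neq 0$ for $E\ne0$.
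\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:federated}]
(a) If $\tilde F^k=\varphi^k\circ F^k$, the two functions have the same sublevel sets. Their gradients are then positive multiples of each other, and $\Phi=\tilde\Phi$.

Each gradient map is an analytic diffeomorphism of $\R^{m\times n}$. If $m>n$, the points that fail to be regular for one of the $2K$ losses form a closed set, which is a finite union of submanifolds of codimension at least two. Its complement is connected, and $\Phi$ and $\tilde\Phi$ are analytic there. So equality on a ball implies equality almost everywhere.

Now assume $\Phi=\tilde\Phi$ almost everywhere. Fix $k$. Let $W_*$ minimize $F^k$, and let $H=\nabla^2F^k(W_*)$.

\emph{Step 1: $W_*$ minimizes some $\tilde F^j$.} Suppose instead that $G_j=\nabla\tilde F^j(W_*)\ne0$ for all $j$, and let $H_j=\nabla^2\tilde F^j(W_*)$. For almost every $E$, the equality $\Phi=\tilde\Phi$ holds at all the points $W_*+H^{-1}E/i$, $i=1,2,\dots$. Letting $i\to\infty$ and using Lemma~\ref{lem:limit}, we get
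\[
\pol(E)+\sum_{l\ne k}Q_{F^l}(W_*)=\sum_{j}\Psi_{G_j}(H_jH^{-1}E)\qquad\text{for almost every }E .
\]
The $j$-th term on the right is invariant under translation along $HH_j^{-1}G_j\ne0$, and the sum on the left is constant. This contradicts Lemma~\ref{lem:fourier}.

\emph{Step 2: for this $j$, the two fields agree on an open set.} By Assumption~\ref{as:clients}, the map
\[
A=\sum_{l\ne k}Q_{F^l}-\sum_{l\ne j}Q_{\tilde F^l}
\]
is analytic near $W_*$. Also $Q_{\tilde F^j}=Q_{F^k}+A$ almost everywhere. Use $G=\nabla F^k(W)$ as an analytic coordinate. Both fields have squared Frobenius norm $n$ almost everywhere. By continuity,
\[
2\ip{\pol(G)}{A(G)}+\|A(G)\|_F^2=0\qquad\text{for all full-rank }G\text{ in a ball around }0 .
\]
Fix such a $G$, and consider the two analytic functions
\[
t\mapsto\pm2\ip{\pol(G)}{A(tG)}+\|A(tG)\|_F^2,\qquad -1\le t\le1 .
\]
One vanishes for $t>0$ and the other for $t<0$, so both vanish identically. Adding them gives $A(G)=0$. Hence $Q_{\tilde F^j}=Q_{F^k}$ at all points near $W_*$ that are regular for both losses.

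\emph{Step 3: the outer function.} By Theorem~\ref{thm:analytic}, $\nabla\tilde F^j$ and $\nabla F^k$ are linearly dependent on an open set. By analyticity this holds everywhere. The level sets of $F^k$ above its minimum are connected smooth hypersurfaces, so $\tilde F^j=\varphi^k\circ F^k$ for some function $\varphi^k$. Both losses increase strictly along any ray from their common minimizer, so $\varphi^k$ is strictly increasing. The minimizers of the $F^k$ are distinct by Assumption~\ref{as:clients}. The map $k\mapsto j$ is therefore injective, and hence a permutation.

(b) After relabeling, part (a) gives $\nabla\tilde F^k=c_k\nabla F^k$ for scalar functions $c_k$. The hypothesis says that $\sum_k(c_k-1)\nabla F^k=0$. So $c_k=1$ on the nonempty open set where the gradients are independent. By analyticity, $\nabla\tilde F^k=\nabla F^k$ everywhere.
\end{proof}

\end{document}
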